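# Active Learning Changes the Rate of Purely Random Trees and Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A purely random tree predicts with the average of the labels in each leaf, so an active learner controls only which labels are bought. Existing theory allocates labels by leaf variance and gains a constant factor. We show that the attainable gain is polynomial, with the predictor unchanged and no label discarded. For a single tree we find the best risk over all querying algorithms. On $s$-Hölder functions with Gaussian noise it is of order $n^{-2s/(2s+d)}+n^{-18/(9d+10)}$, while a bounded number of stages cannot beat $n^{-2/(d+2)}$. For Mondrian Forests two stages achieve much more. Away from the boundary and from critical points, they attain the minimax exponent at every integer smoothness above $d/2+3$, while no passive design beats $n^{-4/(d+4)}$.

## 1 Introduction

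This paper concerns pool based active regression with a fixed prediction algorithm. A querying algorithm buys at most $n$ labels, and all of them are passed to a standard tree or forest. This is the position of an experimenter who decides which measurements to make but does not alter the software that fits them. We ask how much such an experimenter can gain.

Goetz, Tewari and Zimmerman [12] studied this question for purely random trees. They found the best allocation of labels to leaves for an oracle that knows the distribution and fixes its sample sizes in advance, and they approximated it with a two stage algorithm. Their gain over random sampling is a constant factor. They left three questions open:

- How far can an algorithm beat this oracle by exploiting the dependence between sample sizes and leaf averages?
- What happens when the number of stages grows with $n$?
- What is the corresponding theory for forests?

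In each case we find a change of rate. We first solve the oracle problem with sequential sample sizes, where the variance term is of order $n^{-9/5}$ instead of $n^{-1}$ (Theorem 4.2 and Corollary 4.3). We then give an active algorithm for Mondrian Trees (Theorem 5.1), and show that under Gaussian noise no querying algorithm on any purely random tree has a better rate (Theorem 5.2). In one dimension, for smooth enough functions, the risk falls from $n^{-2/3}$ to $n^{-18/19}$. Finally we show that for forests a two stage design can cancel the bias to arbitrarily high order (Theorem 6.2), which no passive design can do (Proposition 6.3).

These are results about the power of choosing labels for a given predictor. They do not improve the minimax rate over all estimators, which is impossible on Hölder classes [6]. Our algorithms compute an accurate pilot estimate and transfer its accuracy to the tree or forest through the choice of queries alone.

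## 2 Setting and background

The marginal $p_X$ is uniform on $[0,1]^d$. As in [12], the pool is large enough to sample from any distribution we choose. Querying $X_i$ returns

$$Y_i=f(X_i)+\sigma(X_i)\epsilon_i .$$

The function $\sigma$ is measurable and unknown, with known bounds $0<\sigma_-\le\sigma\le\sigma_+$. The $\epsilon_i$ are iid, each independent of $X_i$ and of the past. They have mean 0, variance 1 and a log-concave density, which covers normal, uniform and Laplace noise.

For $s\ge1$, the class $\mathcal H^s$ consists of the functions whose derivatives of order less than $s$ are bounded by 1, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1. Our algorithms know $s$. The symbols $\lesssim,\asymp,c,C$ involve constants that depend only on $d,s,\sigma_\pm$ and other parameters declared fixed.

An algorithm has *$r$ stages* if it queries in $r$ batches, each chosen using the labels of the earlier ones. It is *passive* if its queries depend neither on the labels nor on $f$.

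A purely random tree is a random finite partition $\mathcal I$ of the cube, drawn without reference to $f$ or the data. Its prediction $\hat f_{\mathcal I}$ on a leaf $A$ is the average $\bar Y_A$ of all labels bought in $A$, or 0 if there are none. A forest averages $B$ independent trees fitted to the same labels. Risk is expected squared $L_2$ error.

We need two facts about the Mondrian Tree with lifetime $\lambda$ [16, Propositions 1 and 2]. Its expected number of leaves is $(1+\lambda)^d$. The leaf $A(x)$ containing $x$ has the law of

$$(x+\lambda^{-1}A_0)\cap[0,1]^d,\qquad A_0=\prod_{j=1}^d[-U_j,U_j'],\tag{1}$$

where the $U_j,U_j'$ are independent standard exponentials.

We also use standard properties of log-concave laws. They are closed under independent sums and have nondecreasing hazard rates. If $Z$ is log-concave with mean 0 and variance 1, its density is at most 1 everywhere and at least $1/8$ at zero [14, Lemma 5.5]. Hence

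$$P(Z>x+y)\le e^{-y/8}P(Z>x)\qquad(x,y\ge0),\tag{2}$$

and likewise for $-Z$.

## 3 Related work on Active Learning

Castro, Willett and Nowak [6] proved that with Gaussian noise of constant variance, every active procedure has worst case risk at least $cn^{-2s/(2s+d)}$ on $\mathcal H^s$. Much subsequent work therefore aims at better constants, obtained by sampling according to noise level or residual size [10, 17, 12, 13].

Purely random predictors do not reach this bound when $f$ is smooth. Under random sampling, Mondrian Trees are minimax for $s\le1$, and Mondrian Forests are minimax away from the boundary for $s\le2$ [16]; see also [1]. Cattaneo, Klusowski and Underwood [5] expand the bias of the forest and reach higher smoothness with signed combinations of forests. We use an expansion of the same kind, but keep the original forest.

Several of our ingredients have precedents. Optimal stopping of a sample mean goes back to Chow and Robbins [7], who maximize its expectation. Shin, Ramdas and Rinaldo [18] bound the bias and risk of adaptively sampled means. In machine teaching, a teacher who knows the target improves a fixed learner by inspecting labels and keeping a subset [15]. Our algorithms do not know the target and must keep every label. Choosing a design to reduce bias was proposed by Box and Draper [2], and for local regression by Cohn [8]. The first order equation for our forest design appears in the theory of conductivity [3], and we handle the higher orders with the energy method for symmetric positive systems [11]. We are not aware of earlier versions of the rates below.

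## 4 Oracle stopping algorithm

### 4.1 A single leaf

The oracle of [12] is given the joint distribution, but uses only the leaf probabilities and variances. An oracle that samples sequentially can also use the leaf mean, by stopping when the running average happens to be accurate.

---

**Algorithm 1:** Stopping at a target

**Input:** A leaf, a target $t$ and a parameter $m\ge1$.

1. Query random points of the leaf one at a time, and let $\bar Y_j$ be the average of the first $j$ labels.
2. Stop at the first $T\ge1$ with $|\bar Y_T-t|\le m^{-9/10}$ or $T=\lceil m^{7/5}\rceil$.

---

We will later use estimated targets, so we allow the target to be slightly wrong.

**Lemma 4.1.** *Let $Y_i=\mu_i+\sigma_i\epsilon_i$, with deterministic $\mu_i$ and $\sigma_i\in[\sigma_-,\sigma_+]$. There is $c_0>0$ such that, if $|\mu_i-t|\le c_0m^{-7/10}$ for all $i$, Algorithm 1 satisfies*

$$\mathbb ET\lesssim m,\qquad \mathbb E(\bar Y_T-t)^2\lesssim m^{-9/5}.$$

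Informally, the average needs about $j_0=\tau^{-2/3}$ labels to have a fair chance of passing within $\tau$ of the target. The run then lasts $N$ steps with probability about $\sqrt{j_0/N}$. Giving up at $N$ costs $\sqrt{j_0N}$ labels on average and contributes squared error $\sqrt{j_0/N}/N$. Setting these equal to $m$ and $\tau^2$ gives the exponents above. No other rule does better.

**Theorem 4.2.** *Let $S_j=\epsilon_1+\dots+\epsilon_j$. For all $m\ge1$, with universal constants,*

$$\inf_T\ \mathbb E\left[(S_T/T)^2\right]\asymp m^{-9/5},$$

*where the infimum is over randomized stopping times $T\ge1$ with $\mathbb ET\le m$.*

### 4.2 Optimal allocation

Fix a tree with leaf probabilities $p_k$, leaf means $\tilde\beta_k$ and leaf label variances $\sigma_{Y,k}^2$. With fixed sample sizes, the smallest value of the variance term $\sum_kp_k\mathbb E(\bar Y_{I_k}-\tilde\beta_k)^2$ is $n^{-1}\big(\sum_k(p_k\sigma_{Y,k}^2)^{1/2}\big)^2$ [12, Theorem 4.4]. Sequential sampling changes both the rate and the allocation.

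**Corollary 4.3.** *Suppose the label of a random point in each leaf has a log-concave law. Consider oracles that sample at random within leaves, take at least one label per leaf, and use at most $n$ labels in expectation. For large $n$ their smallest variance term is of order*

$$n^{-9/5}\Big(\sum_k(p_k\sigma_{Y,k}^2)^{5/14}\Big)^{14/5}.$$

**Remark.** In [12] sample sizes depend on the labels through sample variances, and the benefit of this dependence is conjectured to be governed by excess kurtosis. Once sample sizes may depend on sample means, the benefit has the same order for every log-concave law, including the normal.

## 5 Active learning algorithm for trees

### 5.1 Reusing data

To imitate the oracle we need targets. A pilot sample spread over all leaves would defeat the purpose, because its labels stay in the averages and a long random walk is slow to return to zero. We therefore concentrate the pilot in a few *anchor* leaves. These receive so many labels that they need no correction.

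---

**Algorithm 2:** Active algorithm for a Mondrian Tree

**Input:** A budget $n$ and a target risk $\rho$. Set $\lambda=\rho^{-1/2}$ and $m=\rho^{-5/9}$, and grow the tree with lifetime $\lambda$.

*Stage 1*

1. Divide the cube into $\lceil\rho^{-1/(2s)}\rceil^d$ equal subcubes, and place a regular grid of $\lceil s\rceil^d$ nodes in each.
2. Query $\lceil1/\rho\rceil$ random points in every leaf that contains a node. These leaves are the anchors.
3. On each subcube let $g$ be the tensor product polynomial interpolating the values $\bar Y_{A(z)}$ at the nodes $z$.

*Later stages*

4. For every other leaf $I$, let $t_I$ be the mean of $g$ over $I$, and let $m_I=m\min(1,\lambda^d|I|)$.
5. Run Algorithm 1 with $(t_I,m_I)$ on each such leaf with $m_I\ge1$. Halt if $n$ labels have been used.

---

**Theorem 5.1.** *Let $s\ge1$ and $\rho=C_1\big(n^{-2s/(2s+d)}+n^{-18/(9d+10)}\big)$ for a large enough constant $C_1$. For large $n$, Algorithm 2 gives*

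$$\sup_{f\in\mathcal H^s}\mathbb E\|\hat f_{\mathcal I}-f\|_2^2\ \lesssim\ n^{-2s/(2s+d)}+n^{-18/(9d+10)}.$$

### 5.2 Optimality and the number of stages

**Theorem 5.2.** *Let $s\ge1$ and $\sigma\equiv1$. Take any purely random tree, with leaves of any shape, and any querying algorithm with budget $n$. Even if the algorithm is told $f$,*

$$\sup_{f\in\mathcal H^s}\mathbb E\|\hat f_{\mathcal I}-f\|_2^2\ \gtrsim\ n^{-18/(9d+10)}.$$

*If the algorithm has $r$ stages, this supremum is also at least $ce^{-Cr}n^{-2/(d+2)}$.*

Together with the lower bound of [6], this shows that Theorem 5.1 is sharp up to constants for Gaussian noise. So an actively sampled tree can be minimax optimal exactly when

$$s\le\frac{9d}{9d-8}.$$

The second bound explains why two stage methods gain only constants. Any polynomial improvement for a single tree needs at least of order $\log n$ stages.

## 6 Active learning algorithm for forests

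In a forest the leaves of different trees overlap, which gives the design much more control over the bias. Put $h=1/\lambda$. By (1), the bias for a function $g$ under a design density $q\propto e^u$ is, away from the boundary, essentially

$$\mathcal B_h(g,u)(x)=\mathbb E\left[\frac{\int_{x+hA_0}ge^u}{\int_{x+hA_0}e^u}\right]-g(x).$$

Its leading term is $h^2\operatorname{div}(q\nabla g)/(2q)$. This suggests sampling from a solution of

$$\operatorname{div}(q\nabla g)=0.\tag{3}$$

Correcting the higher order terms one at a time uses three derivatives of $g$ for each factor $h^2$, and so misses the minimax exponent. The next lemma cancels them simultaneously.

**Lemma 6.1.** *Fix $\eta>0$, $\kappa\in(0,1/2)$ and an integer $s>d/2+3$. For all small $h$ and every $g_0\in\mathcal H^s$ there are smooth functions $g,u$ on $\mathbb R^d$ such that*

$$\|g\|_{C^2}+\|u\|_\infty\lesssim1,\qquad \sup_{[0,1]^d}|g-g_0|\lesssim h^{(1-2\kappa)s},$$

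$$|\mathcal B_h(g,u)(x)|\lesssim h^s\quad\text{whenever }|\nabla g(x)|\ge\eta/2 .$$

*For $s=6$ and any $d$, the same holds with $h^4$ in place of both powers of $h$.*

Since $u$ is uniformly bounded, the density $q\propto e^u$ on the cube is bounded above, and bounded below by a constant $q_0$ that does not depend on $g_0$.

---

**Algorithm 3:** Two stage algorithm for a Mondrian Forest

**Input:** A budget $n$ and a lifetime $\lambda=1/h$.

*Stage 1*

1. Query $n_1=\lfloor q_0n/2\rfloor$ uniform points and compute a pilot estimate $g_0\in\mathcal H^s$ (see Section 8.6).

*Stage 2*

2. Obtain $u$ from Lemma 6.1 and let $q\propto e^u$.
3. Query $n-n_1$ independent points from the density $(nq-n_1)/(n-n_1)$.

---

The algorithm never looks at the trees, so the forest can be grown afterwards. We measure its error by

$$R_\eta(f)=\mathbb E\int_{\Omega_\eta(f)}(\hat f-f)^2,\qquad \Omega_\eta(f)=\{x\in[\eta,1-\eta]^d:|\nabla f(x)|\ge\eta\}.$$

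The boundary is also excluded in [16]. We exclude critical points because (3) has no positive solution at a nondegenerate extremum. If $f$ has slope at least $\eta$ in one feature, $\Omega_\eta(f)$ is the whole inner cube.

**Theorem 6.2.** *Fix $\eta>0$ and $\delta\in(0,1)$. Run Algorithm 3 with $\kappa=\delta/2$, and fit a Mondrian Forest with $B\ge n$ trees to all $n$ labels. For large $n$:*

*(a) If $s>d/2+3$ is an integer and $\lambda=n^{1/(2s+d)}$, then $\sup_{f\in\mathcal H^s}R_\eta(f)\lesssim n^{-2s/(2s+d)+\delta}$.*

*(b) If $s=6$ and $\lambda=n^{1/(8+d)}$, then in every dimension $\sup_{f\in\mathcal H^s}R_\eta(f)\lesssim n^{-8/(8+d)+\delta}$.*

**Proposition 6.3.** *Let $s\ge1$, $\sigma\equiv1$ and $\eta\le1/4$. For every purely random forest and every passive design with $n$ labels,*

$$\sup_{f\in\mathcal H^s}R_\eta(f)\gtrsim n^{-4/(d+4)}.$$

For very smooth functions, one round of feedback therefore moves the exponent of the ordinary forest from at most $4/(d+4)$ to nearly 1, in any fixed dimension.

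## 7 Conclusion and further directions

Variance based allocation captures only a small part of what active learning can do for purely random predictors. For trees the remaining gain comes from stopping, needs many stages, and ends at the exponent $18/(9d+10)$. For forests the design can cancel the bias, two stages suffice, and the rate keeps improving with smoothness.

The forest theory is less complete than the tree theory. We have not determined the best rate near critical points or the boundary, or for $2<s\le d/2+3$, and we have not removed the factor $n^\delta$. Our constants may be large, and we make no claim about small samples. Adapting to an unknown $s$ is a further direction.

## 8 Appendix

### 8.1 Proof of Lemma 4.1

Write $b=\sup_i|\mu_i-t|$, $N=\lceil m^{7/5}\rceil$, $j_0=\lceil m^{3/5}\rceil$ and $w=m^{-3/10}\le1$. Let

$$D_j=\sum_{i\le j}(Y_i-t),\qquad M_j=\sum_{i\le j}\sigma_i\epsilon_i .$$

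For real $x$ and $\sigma\in[\sigma_-,\sigma_+]$ we claim that

$$\mathbb E|x+\sigma\epsilon|-|x|\le\frac Cw\,P(|x+\sigma\epsilon|\le w).\tag{4}$$

Replacing $\epsilon$ by $-\epsilon$ if necessary, take $x\le0$, and put $p=P(\sigma\epsilon>|x|)$. The left side equals $2\mathbb E(\sigma\epsilon-|x|)_+$, which is at most $16\sigma p$ by (2). Also by (2), the probability on the right is at least $(1-e^{-w/(8\sigma)})p\gtrsim wp$. This proves (4).

If $j>j_0$, $T\ge j$ and $|D_j|\le w$, then $T=j$. Applying (4) with $x=D_{j-1}+\mu_j-t$ gives

$$\mathbb E\big[(|D_j|-|D_{j-1}|)\mathbf 1(T\ge j)\big]\le bP(T\ge j)+\frac CwP(T=j).$$

Sum over $j>j_0$ and use $\mathbb E|D_{T\wedge j_0}|\le\sigma_+\sqrt{j_0}+b\,\mathbb ET$. Since $|M_T|\le|D_T|+bT$, we obtain

$$\mathbb E|M_T|\le Cm^{3/10}+3b\,\mathbb ET.\tag{5}$$

Burkholder's inequality [4] says that the square function of a martingale exceeds $y$ with probability at most $3/y$ times the supremum of its $L_1$ norms. For the stopped martingale this reads

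$$P\Big(\sum_{i\le T}\sigma_i^2\epsilon_i^2>y^2\Big)\le3\,\mathbb E|M_T|/y .$$

By (2) and Chebyshev's inequality, $P(\sum_{i\le j}\epsilon_i^2\le j/2)\lesssim1/j$. Taking $y^2=\sigma_-^2j/2$ gives $P(T\ge j)\lesssim(1+\mathbb E|M_T|)/\sqrt j$. Summing over $j\le N$ and using (5),

$$\mathbb ET\le Cm+Cb\,m^{7/10}\,\mathbb ET .$$

For small $c_0$ the last term can be absorbed, so $\mathbb ET\lesssim m$.

On $\{T<N\}$ the squared error is at most $m^{-9/5}$. On the remaining event,

$$\mathbb E\big[(\bar Y_T-t)^2\mathbf 1(T=N)\big]\le\frac{2\,\mathbb EM_T^2}{N^2}+2b^2\frac{\mathbb ET}{N}\lesssim m^{-9/5},$$

because $\mathbb EM_T^2\le\sigma_+^2\mathbb ET$. ∎

### 8.2 Proofs of Theorem 4.2 and Corollary 4.3

For the upper bound, use Lemma 4.1 with parameter $m/C$ when $m\ge C$, and take $T=1$ otherwise.

We prove the lower bound in a form needed later. Let $T\ge0$ be a stopping time of any filtration to which the $\epsilon_j$ are adapted and in which each is independent of the past. Let $e=S_T/T$ if $T\ge1$ and $e=1$ if $T=0$. With $V=\mathbb Ee^2$ and $\mathbb ET\le m$, we show that

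$$V\gtrsim(1+m)^{-9/5}.\tag{6}$$

We have $V>0$, and we may assume $V\le1/256$. Put $j_0=\lfloor(256V)^{-1/3}\rfloor\ge1$. With probability at least $3/4$ we have $|e|\le2\sqrt V$, and then $T\ge1$. The density of $S_j$ is at most $j^{-1/2}$, so

$$P\big(|S_j|\le2j\sqrt V\text{ for some }1\le j\le j_0\big)\le4\sqrt V\,j_0^{3/2}\le\tfrac14 .$$

Thus $P(T>j_0)\ge1/2$. Since $P(|S_{j_0}|\le\sqrt{j_0}/8)\le1/4$, optional stopping gives

$$\mathbb E|S_T|\ge\mathbb E|S_{T\wedge j_0}|\ge\sqrt{j_0}/32\gtrsim V^{-1/6}.$$

On the other hand $|S_T|=|e|^{1/2}|S_T|^{1/2}T^{1/2}$. Hölder's inequality with exponents $4,4,2$ and Wald's identity $\mathbb ES_T^2=\mathbb ET$ give

$$\mathbb E|S_T|\le V^{1/4}m^{3/4}.$$

Hence $V^{5/12}\gtrsim m^{-3/4}$, which proves (6).

For the corollary, draw an infinite sequence of labels for each leaf in advance. The final count $T_k$ is a stopping time for the sequence of leaf $k$, once the other sequences and the algorithm's randomness are placed in the initial $\sigma$-field. By Theorem 4.2, the optimum is within constant factors of the minimum of $\sum_kp_k\sigma_{Y,k}^2m_k^{-9/5}$ subject to $m_k\ge1$ and $\sum_km_k\le n$. For large $n$ the minimizer is $m_k\propto(p_k\sigma_{Y,k}^2)^{5/14}$, which gives the stated value. ∎

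### 8.3 Proof of Theorem 5.1

*The pilot.* Stage 1 uses at most $C\rho^{-1-d/(2s)}\le n/2$ labels when $C_1$ is large. By (1),

$$P(\operatorname{diam}A(x)>y\sqrt\rho)\le Ce^{-cy}.$$

Given the query points, the average noise in an anchor is log-concave with variance at most $\sigma_+^2\rho$. Since $f$ is Lipschitz, the error $e_z=|\bar Y_{A(z)}-f(z)|$ at a node also satisfies $P(e_z>y\sqrt\rho)\le Ce^{-cy}$.

The interpolation has bounded Lebesgue constant and reproduces polynomials of degree less than $s$. On each subcube it therefore gives $|g-f|\lesssim\sqrt\rho+\max_ze_z$, where the maximum is over the nodes of that subcube. Consequently $\mathbb E\|g-f\|_2^2\lesssim\rho$. Averaging over leaves is an $L_2$ contraction, so

$$\mathbb E\sum_I\int_I(t_I-f)^2\lesssim\mathbb E\|g-f\|_2^2+\int\mathbb E\operatorname{diam}A(x)^2\,dx\lesssim\rho.\tag{7}$$

The anchors themselves contribute $O(\rho)$ to the risk, by the same diameter and noise bounds.

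*The targets.* Let $G$ be the event that $\sup_I|f-t_I|\le c_0m^{-7/10}$ for every leaf on which Algorithm 1 is to be run. This threshold equals $c_0\sqrt\rho\cdot\rho^{-1/9}$, and

$$\sup_I|f-t_I|\le\|g-f\|_\infty+C\operatorname{diam}I.$$

Each such leaf has volume at least $1/(m\lambda^d)$. So the probability that one of them has diameter above $y$ is at most $m\lambda^d\int P(\operatorname{diam}A(x)>y)\,dx$. With a union bound over the nodes, this gives $P(G^c)\lesssim e^{-n^c}$.

*The budget.* Consider the run in which the budget is ignored. Condition on the tree, on Stage 1, and on an infinite sequence of query points drawn in advance in each leaf. The counts $T_I$ are then independent, and on $G$ Lemma 4.1 applies to each because $m_I\le m$. Their total mean is at most

$$C\sum_Im_I\le Cm\lambda^d=C\rho^{-(9d+10)/18}\le n/4$$

for large $C_1$. Each $T_I$ is at most $2\rho^{-7/9}\le2n^{7/9}$. By Chernoff's bound their sum exceeds $n/2$ with probability at most $e^{-cn^{2/9}}$.

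The error of the actual tree is everywhere at most $2+\sigma_+\max_{i\le n}|\epsilon_i|$. By Cauchy–Schwarz, the event that $G$ fails or the budget runs out contributes $o(\rho)$ to the risk.

*The remaining leaves.* Lemma 4.1 and (7) bound their contribution by

$$C\rho+C\,\mathbb E\sum_I|I|\,m_I^{-9/5}\ \lesssim\ \rho+\rho\int\mathbb E\big(\lambda^d|A(x)|\big)^{-9/5}dx .$$

This includes the unsampled leaves, where the squared error is at most $1\le m_I^{-9/5}$.

For uniform $x$, (1) writes $\lambda^d|A(x)|$ as a product of $d$ independent copies of

$$L=\min(U,\lambda x_1)+\min(U',\lambda(1-x_1)).$$

Let $\lambda\ge2$ and $y<1$. On $x_1\le1/2$, the event $L\le y$ requires $U'\le y$ and $\min(U,\lambda x_1)\le y$. The other half is symmetric, so $P(L\le y)\le2y^2$. Since $9/5<2$, $\mathbb EL^{-9/5}$ is bounded, and the risk is $O(\rho)$. ∎

### 8.4 Proof of Theorem 5.2

We first give a version of (6) for $r$ stages. Suppose the successive counts are $0=t_0\le t_1\le\dots\le t_r=T$, each determined by the information available at the previous one. We claim that

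$$V\gtrsim e^{-Cr}(1+m)^{-1}.\tag{8}$$

For a standardized log-concave $Z$, real $x$ and $v\ge0$,

$$\mathbb E|x+vZ|^{-1/2}\lesssim\max(|x|,v)^{-1/2}.\tag{9}$$

This is trivial for $v=0$. For $v>0$ the density of $x+vZ$ is at most $1/v$, so an event of probability $p$ contributes at most $C\sqrt{p/v}$ to the expectation. Taking $p=1$ settles the case $|x|\le v$. If $|x|>v$, apply this bound to the event $|x+vZ|<|x|/2$, whose probability is at most $4v^2/x^2$. Its complement contributes at most $(2/|x|)^{1/2}$.

Put $Z_j=S_{t_j}/\sqrt{t_j}$, with $Z_j=1$ if $t_j=0$. Conditionally on the past, $Z_{j+1}=\alpha Z_j+vZ$, where $\alpha^2+v^2=1$ and $Z$ is standardized and log-concave. By (9),

$$\mathbb E|Z_{j+1}|^{-1/2}\le C\big(1+\mathbb E|Z_j|^{-1/2}\big).$$

Iterating and applying Markov's inequality, with probability at least $1/2$ we have both $|Z_r|\ge e^{-Cr}$ and $T\le4(1+m)$. Since $e^2=Z_r^2/T$ when $T\ge1$, (8) follows.

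Now condition on the partition, with leaf volumes $p_k$. Take $f\equiv1$, and let $m_k$ be the expected number of labels in leaf $k$, so that $\sum_km_k\le n$. Draw the noise for each leaf in advance, as in Section 8.2. Then (6) and (8) bound the conditional risk below by

$$c\theta\sum_kp_k(1+m_k)^{-\gamma},$$

where $(\gamma,\theta)=(9/5,1)$ in general and $(\gamma,\theta)=(1,e^{-Cr})$ for $r$ stages.

Next take $f(x)=x_j$ for $j=1,\dots,d$. A set of volume $p$ has second moment at least $cp^{1+2/d}$ about any point, since a ball is the minimizer. So these $d$ conditional risks sum to at least $c\sum_kp_k^{1+2/d}$.

The partition has the same law for all these functions. The worst case risk is therefore at least

$$c\theta\,\mathbb E\sum_kp_k\big(p_k^{2/d}+(1+m_k)^{-\gamma}\big).$$

Let $\rho\le1/4$. A leaf whose bracket is below $\rho$ has $p_k\le\rho^{d/2}$ and $m_k\ge\rho^{-1/\gamma}/2$. Such leaves have total volume at most $2n\rho^{d/2+1/\gamma}$, which is at most $1/2$ for $\rho=cn^{-1/(d/2+1/\gamma)}$. Hence the risk is at least $c\theta\rho$. The two values of $\gamma$ give the two claims. ∎

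### 8.5 Proof of Lemma 6.1

Put $\ell=h^{1-\kappa}$ and $b=h^{1-2\kappa}$, so that $h/\ell=\ell/b=h^\kappa$. Fix an integer $N\ge\max(4,s/\kappa)$.

Extend $g_0$ to a $2\pi$-periodic function with bounded $W^{s,\infty}$ norm. Let $g$ be its convolution at scale $b$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $s$. Then

$$\|g-g_0\|_\infty\lesssim b^s,\qquad\|\partial^\alpha g\|_\infty\lesssim b^{-(|\alpha|-s)_+}\quad\text{for each fixed }\alpha.\tag{10}$$

**Step 1: expanding the bias.** For fixed $x$ and $A_0$, let

$$H(t)=\frac{\int_{A_0}g(x+ty)e^{u(x+ty)}dy}{\int_{A_0}e^{u(x+ty)}dy}.$$

The derivative $H^{(k)}(t)$ is a finite sum of products of averages, under the tilted law on $A_0$, of products of the derivatives $(y\cdot\nabla)^jg$ and $(y\cdot\nabla)^ju$. Each term is linear in $g$ and has total order $k$. Suppose the derivatives of $g$ and $u$ of each order $j\le N$ are $O(\ell^{-j})$. Then $|H^{(N)}|\lesssim(\operatorname{diam}A_0/\ell)^N$.

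Expand $H(h)$ at zero and take expectations over $A_0$. Odd orders vanish because $A_0$ and $-A_0$ have the same law. For $y$ uniform on $A_0$ we have $\mathbb E\,yy^\top=I$ and $\mathbb E\operatorname{Cov}(y\mid A_0)=I/2$. Hence

$$\mathcal B_h(g,u)=\frac{h^2}2\big(\Delta g+\nabla g\cdot\nabla u+Q(u)\big)+O\big((h/\ell)^N\big).\tag{11}$$

Here $Q(u)$ is a fixed real linear combination of terms

$$h^{k-2}\,\partial^\beta g\prod_{i=1}^p\partial^{\alpha_i}u,\qquad|\beta|+\sum_i|\alpha_i|=k,\quad k\text{ even},\quad4\le k<N.\tag{12}$$

All the multi-indices are nonzero, since adding a constant to $g$ or $u$ does not change $\mathcal B_h$.

**Step 2: norms.** For real periodic $v$ with Fourier coefficients $\hat v(\xi)$, $\xi\in\mathbb Z^d$, set

$$\omega(\xi)=(1+|\xi|)^{s-2}(1+b|\xi|)^N,\qquad\|v\|^2=\sum\omega^2|\hat v|^2,\qquad|v|_1=\sum|\hat v| .$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. All the following constants are uniform in $b\le1$. Since $s-2>d/2+1$, Cauchy–Schwarz gives

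$$\|v\|_\infty\le|v|_1,\qquad|v|_1+|\nabla v|_1\lesssim\|v\|.\tag{13}$$

Since $\omega(\sum_i\xi_i)\lesssim\sum_i\omega(\xi_i)$ for a bounded number of terms, Young's inequality gives

$$\Big\|\prod_iv_i\Big\|\lesssim\sum_i\|v_i\|\prod_{j\ne i}|v_j|_1\lesssim\prod_i\|v_i\|.\tag{14}$$

Let $\psi$ be a fixed smooth function on $\mathbb R^d$ with $\psi(z)=|z|^{-2}$ for $|z|\ge\eta/2$. Put $a=\psi(\nabla g)\nabla g$ and $W=e^{\Lambda g}$, where the constant $\Lambda$ is chosen in Step 4.

By the chain rule, $W^{\pm1}$ satisfy the derivative bounds in (10). The functions $a$ and $\psi(\nabla g)$ satisfy them with $s-1$ in place of $s$. As $\|v\|\lesssim\|v\|_{H^{s-2}}+b^N\|v\|_{H^{s-2+N}}$ and $b\ge\ell$, it follows that

$$\|\partial^\beta g\|+\|\partial^\beta W^{\pm1}\|\lesssim\ell^{-(|\beta|-2)_+},\qquad\|\psi(\nabla g)\|+\|a\|+\|\nabla a\|\lesssim1.\tag{15}$$

Only the bounds on $W^{\pm1}$ depend on $\Lambda$.

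**Step 3: an energy estimate.** Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $|\xi|\le1/\ell$. Let the operator $D$ have symbol $i\nu(\xi)$, where $\nu$ is real, odd and $O(1)$-Lipschitz on this ball. We claim that

$$|\langle a_jDv,v\rangle|\lesssim\|v\|^2\qquad(v\in\mathcal V).\tag{16}$$

The inner product is real. Adding its conjugate and exchanging the two summation variables gives

$$2\langle a_jDv,v\rangle=i\sum_{\xi,\zeta}\hat a_j(\xi-\zeta)\,\hat v(\zeta)\,\overline{\hat v(\xi)}\,\big[\nu(\zeta)\omega(\xi)^2-\nu(\xi)\omega(\zeta)^2\big].$$

Suppose first that $|\xi-\zeta|\le\frac12\max(|\xi|,|\zeta|)$. Then $\omega(\xi)\asymp\omega(\zeta)$. Moreover $|\nu(\xi)|\lesssim|\xi|$, and the radial derivative of $\omega$ is $O(\omega/(1+|\xi|))$. So the bracket is $O(|\xi-\zeta|\,\omega(\xi)\omega(\zeta))$. By Young's inequality these terms total $O(|\nabla a_j|_1\|v\|^2)$.

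Otherwise $|\xi|,|\zeta|\le2|\xi-\zeta|$, and the bracket is $O\big(|\xi-\zeta|\,\omega(\xi-\zeta)(\omega(\xi)+\omega(\zeta))\big)$. These terms total $O(\|\nabla a_j\|\,\|v\|\,|v|_1)$. Now (13) and (15) give (16).

**Step 4: solving the equation.** We look for $u=Wv$ with $v\in\mathcal V$ and $\|v\|\le R$, for a constant $R$. By (13)–(15), with constants depending on $\Lambda$ and $R$,

$$\|\partial^\alpha u\|\lesssim\ell^{-|\alpha|},\qquad\text{and}\qquad|\partial^\alpha u|_1\lesssim\ell^{1-|\alpha|}\ \text{ if }\alpha\ne0.\tag{17}$$

In particular $u$ is bounded and (11) applies. The terms (12) are of three kinds.

- If $|\beta|\ge2$, then (14), (15) and (17) bound the norm of the term by $C(h/\ell)^{k-2}$.
- If $|\beta|=1$ and $p\ge2$, use the first inequality in (14). In each summand at least one derivative of $u$ is measured in $|\cdot|_1$, so the same bound holds.
- If $|\beta|=1$ and $p=1$, expand $\partial^{\alpha_1}(Wv)$ by the Leibniz rule. Every part in which $W$ is differentiated obeys the same bound, by (15).

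What remains are the parts in which all $k-1$ derivatives fall on $v$. Thus

$$Q(Wv)=W\sum_j\partial_jg\,D_jv+\tilde Q(v),\qquad\|\tilde Q(v)\|\le C_{\Lambda,R}\,h^{2\kappa},$$

where $D_j$ is a fixed real combination of operators $h^{k-2}\partial^\alpha$ of odd order $|\alpha|=k-1$. Since $h\le\ell$, the operator $\partial_j+D_j$ satisfies the hypothesis of Step 3.

Define

$$\Phi(v)=\Lambda v+\sum_ja_j(\partial_j+D_j)v+\psi(\nabla g)W^{-1}\big(\Delta g+\tilde Q(v)\big).$$

We have $\nabla g\cdot\nabla u=W(\Lambda|\nabla g|^2v+\nabla g\cdot\nabla v)$. Therefore, wherever $|\nabla g|\ge\eta/2$,

$$W|\nabla g|^2\,\Phi(v)=\Delta g+\nabla g\cdot\nabla u+Q(u).\tag{18}$$

The constant in (16) does not depend on $\Lambda$. We can thus fix $\Lambda$ so that, for $\|v\|=R$,

$$\langle\Phi(v),v\rangle\ge R^2-R\big(C_\Lambda+C_{\Lambda,R}h^{2\kappa}\big).$$

This is positive for $R=C_\Lambda+1$ and small $h$.

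A continuous vector field on a finite dimensional ball that points outward on the boundary has a zero; this is a form of Brouwer's theorem [9, Section 9.1]. Apply it to the orthogonal projection of $\Phi$ onto $\mathcal V$. We obtain $v\in\mathcal V$ with $\|v\|\le R$ such that $\Phi(v)$ has only frequencies $|\xi|>1/\ell$.

By (14) and (15), $\|\Phi(v)\|\lesssim1/\ell$. Therefore

$$\|\Phi(v)\|_\infty\le\|\Phi(v)\|\Big(\sum_{|\xi|>1/\ell}\omega(\xi)^{-2}\Big)^{1/2}\lesssim\ell^{-1}(\ell/b)^N .$$

Together with (11) and (18), this gives $|\mathcal B_h(g,u)|\lesssim h^{\kappa N}\le h^s$ wherever $|\nabla g|\ge\eta/2$.

**The case $s=6$.** Take $b=h$ in (10), so that $g$ is bounded in $C^6$ and $\|g-g_0\|_\infty\lesssim h^6$. Define $a$ and $W$ as before, and let $F=-\psi(\nabla g)W^{-1}\Delta g$. The flow $\varphi_t$ of $-a$ has derivatives of orders one to four bounded by $Ce^{Ct}$, with $C$ independent of $\Lambda$. For large $\Lambda$, the function

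$$v=\int_0^\infty e^{-\Lambda t}F\circ\varphi_t\,dt$$

is therefore bounded in $C^4$, and it solves $\Lambda v+a\cdot\nabla v=F$. Then $u=Wv$ satisfies $\Delta g+\nabla g\cdot\nabla u=0$ wherever $|\nabla g|\ge\eta/2$. Now apply (11) with $N=4$ and $\ell=1$, in which case $Q=0$. ∎

### 8.6 Proof of Theorem 6.2

*The pilot.* Take an orthonormal basis of the piecewise polynomials of degree less than $s$ on cubes of side $\asymp n^{-1/(2s+d)}$. Estimate the coefficient of each basis function $\phi$ by $n_1^{-1}\sum_{i\le n_1}Y_i\phi(X_i)$. Each estimate is unbiased with variance $O(1/n)$, so the resulting function has risk $O(n^{-2s/(2s+d)})$. Let $g_0$ be its nearest point in a fixed finite $1/n$-net of $\mathcal H^s$ in $L_2$. Then $g_0$ obeys the same risk bound, and all later choices are measurable.

Write $\rho$ for the rate claimed in the theorem. Lemma 6.1 gives $\mathbb E\|g-f\|_2^2\lesssim\rho$.

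The gradient of $g-f$ has a bounded Lipschitz constant. If it exceeds $\eta/2$ somewhere in $[\eta,1-\eta]^d$, then $\|g-f\|_2\ge c$. By Markov's inequality, $|\nabla g|\ge\eta/2$ throughout $\Omega_\eta(f)$, except on an event of probability $O(\rho)$.

*Sampling error.* For a function $\phi$ and a box $A$, write $\phi_A=\int_A\phi q/\int_Aq$. Let $N_A$ be the number of queries in $A$. For fixed $A$,

$$N_A(\bar Y_A-f_A)=\Big(\sum_iY_i\mathbf 1(X_i\in A)-n\int_Afq\Big)-f_A\Big(N_A-n\int_Aq\Big).$$

The conditional densities of the $n$ queries add up to $nq$. Both brackets are therefore sums of martingale differences, each with second moment $O(n|A|)$. Also $|f_A|\le1$.

By Chernoff's bound for Stage 1, $N_A\ge n_1|A|/2$ except with probability $e^{-n_1|A|/8}$. On the exceptional event use $|\bar Y_A-f_A|\le2+\sigma_+\max_i|\epsilon_i|$, together with (2) and Cauchy–Schwarz. Altogether

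$$\mathbb E(\bar Y_A-f_A)^2\lesssim\frac{\log^2n}{n|A|}.\tag{19}$$

*Combining the terms.* Let $A_t=A_t(x)$ be the leaf of $x$ in tree $t$. The trees are independent of the data. Writing $\mathbb E_A$ for the expectation over one tree,

$$\begin{aligned}\hat f(x)-f(x)={}&\frac1B\sum_t(\bar Y_{A_t}-f_{A_t})+\frac1B\sum_t(f-g)_{A_t}+\frac1B\sum_t\big(g_{A_t}-\mathbb E_Ag_{A(x)}\big)\\&+\big(\mathbb E_Ag_{A(x)}-g(x)\big)+(g-f)(x).\end{aligned}$$

We bound the expected squared $L_2(\Omega_\eta(f))$ norm of each term.

- The first is $O(\lambda^d\log^2n/n)$, by Jensen's inequality, (19) and the expected number of leaves.
- The second and fifth are $O(\mathbb E\|g-f\|_2^2)$. Indeed, averaging over leaves is a contraction in $L_2(q)$, and $q$ is bounded above and below.
- The third is $O(1/B)$, because its summands are bounded, and independent and centered given the data.
- For the fourth, the box in (1) is truncated with probability at most $2de^{-\eta\lambda}$, so the term equals $\mathcal B_h(g,u)(x)+O(e^{-\eta\lambda})$. It is always bounded. Outside an event of probability $O(\rho)$, Lemma 6.1 makes it $O(h^s)$ in case (a) and $O(h^4)$ in case (b).

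With the stated lifetimes every contribution is $O(\rho)$. ∎

### 8.7 Proof of Proposition 6.3

The forest has the form $\hat f(x)=\sum_iw_i(x)Y_i$ with $w_i\ge0$. The weights and query points are independent of the noise, and their law does not depend on $f$. Let $\rho=\sup_fR_\eta(f)$, which we may assume is smaller than any fixed constant. Let $x$ be uniform on $[1/4,3/4]^d$.

For $p(y)\in\{1,y_1,\dots,y_d,|y|^2\}$ and small $c$, the functions $y_1/2\pm cp(y)$ belong to $\mathcal H^s$ and have gradient of length at least $1/4$. Subtracting their conditional biases, and separately considering the conditional variance, gives

$$\mathbb E\Big(\sum_iw_i(x)p(X_i)-p(x)\Big)^2\lesssim\rho,\qquad\mathbb E\sum_iw_i(x)^2\lesssim\rho .$$

The polynomial $y\mapsto|y-x|^2$ is a combination of these $p$ with bounded coefficients, and it vanishes at $x$. So with probability at least $1/2$,

$$\sum_iw_i\ge\tfrac12,\qquad\sum_iw_i|X_i-x|^2\le C\sqrt\rho,\qquad\sum_iw_i^2\le C\rho .$$

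On this event the queries within distance $2\sqrt C\rho^{1/4}$ of $x$ carry weight at least $1/4$. By Cauchy–Schwarz there are at least $1/(16C\rho)$ of them. But $x$ is uniform and independent of the design, so their expected number is $O(n\rho^{d/4})$. Hence $\rho^{1+d/4}\gtrsim1/n$. ∎
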